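# Low-Rank Equivariance Defects Imply Low-Rank Symmetry Breaking for Nonlinear Operators with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant model can break its symmetry through an added residual of rank $n$, which reads $n$ linear measurements of the input and writes to $n$ output functions. These $2n$ functions serve as fixed additional inputs. Ashman et al. (2024) asked how the number of fixed inputs depends on the target operator, and suggested looking at its equivariance defects. We answer this question up to absolute constants for the additive construction, with stationary Gaussian inputs and mean-square error.

Suppose that the defects of an operator are uniformly bounded, and that each is within $\varepsilon$ of an operator of rank $n$. We prove that the operator is then within $C\varepsilon$ of an equivariant operator plus one of rank $Cn$. The converse holds with constant 2, and a single equivariant operator works for all $n$. The operator may be nonlinear and discontinuous, the group may be any group acting orthogonally, and $C$ is universal. Group averaging does not achieve this: it can require order $\varepsilon^{-2}$ fixed inputs where two suffice. The proof rests on a union bound for random subspaces that holds on all tensor powers at once.

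## 1 Introduction

Symmetry is among the most useful forms of prior knowledge in machine learning. It underlies group convolutional networks (Cohen and Welling, 2016) and convolutional neural processes (Gordon et al., 2020). In applications, however, a symmetric law is often accompanied by local effects that do not share its symmetry, such as an obstacle in a flow. A good model should represent the law equivariantly and spend as little as possible on the rest.

Ashman et al. (2024) propose to do this with fixed additional inputs. They write the target as $T=T_{\rm equiv}+T_{\text{non-equiv}}$ and approximate the second term by an operator of finite rank, whose basis functions become the fixed inputs. The number of inputs then counts the degrees of freedom in which the symmetry is broken. They leave two matters open: which equivariant operator $T_{\rm equiv}$ should be, and how the number of inputs depends on $T$. For the latter, they point to the defects $Tg-gT$.

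The defects are attractive because they are computed from $T$ alone, with no search over equivariant operators. If $T$ is equivariant plus low rank, its defects clearly have low rank. The difficulty is the converse. Low rank is not a convex property, so averaging over the group destroys it. Moreover, each group element may use different measurements, and a nonlinear operator can be sensitive to arbitrarily small changes in them.

Our contributions are the following.

1. **We prove the converse** for stationary Gaussian inputs and mean-square error (Theorem 1). Let $a_n$ denote the distance to the nonlinear operators of rank at most $n$. If the defects $\Delta_gT$ are uniformly bounded, there is an equivariant $T_{\rm equiv}$ with
$$a_{Cn}(T-T_{\rm equiv})\le C\sup_{g\in G}a_n(\Delta_gT)\qquad\text{for all }n\ge0 .$$
This follows from a theorem on tensors whose constants do not depend on their order (Theorem 2).

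2. **We determine the number of fixed inputs** that the additive construction needs in this setting, up to constant factors in the number and in the accuracy (Corollary 2). For compact groups, the defect at one random group element determines it with probability at least $1/2$. We also show that the group average is the wrong choice of $T_{\rm equiv}$ (Proposition 3).

## 2 Background

All Hilbert spaces are real and separable. We write $P_V$ for the orthogonal projection onto $V$, $\preceq$ for the positive semidefinite order, and $[m]=\{1,\dots,m\}$.

### 2.1 Operators with Gaussian Inputs

Let a group $G$ act on a domain $\mathcal X$, and on functions by $(gu)(x)=u(g^{-1}x)$. The input $u$ is a centred Gaussian process on $\mathcal X$ with $G$-invariant covariance. The group acts orthogonally on its reproducing kernel Hilbert space $\mathbb K$.

Every $\tau\in\mathbb K$ defines a *linear measurement* $\langle\tau,u\rangle$, a Gaussian variable of variance $\|\tau\|^2$. These are exactly the mean-square limits of linear combinations of point evaluations, and they satisfy $\langle g\tau,gu\rangle=\langle\tau,u\rangle$.

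Let $G$ also act orthogonally on an output Hilbert space $\mathbb H$. Write $L^2$ for the space of measurable maps $S\colon u\mapsto S(u)\in\mathbb H$ with
$$\|S\|^2=\mathbb E\|S(u)\|_{\mathbb H}^2<\infty .$$
Maps that agree almost surely are identified. The target operator $T$ may take values in a larger vector space to which the linear action of $G$ extends. This allows, for example, convolutions on $\mathbb R^2$, whose outputs are not square-integrable.

### 2.2 Equivariance Defects

**Definition 1 (Defect).** Let $(g\cdot T)(u)=gT(g^{-1}u)$. The *defect* of $T$ at $g$ is $\Delta_gT=T-g\cdot T$. Call $T$ *equivariant* if all its defects vanish. Call it *approximately equivariant* if they lie in $L^2$ and $\sup_g\|\Delta_gT\|<\infty$.

This is a mean-square form of the notion of Wang et al. (2022). The supremum need not be small, and every $T\in L^2$ qualifies. Defects satisfy
$$\Delta_{gh}T=\Delta_gT+g\cdot\Delta_hT.\tag{1}$$

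### 2.3 Fixed Inputs and Rank

**Definition 2 (Rank).** An operator $R\in L^2$ has *rank at most $n$* if
$$R(u)=\sum_{i=1}^n e_i\,\varphi_i\big(\langle\tau_1,u\rangle,\dots,\langle\tau_n,u\rangle\big)\tag{2}$$
for some $\tau_i\in\mathbb K$, $e_i\in\mathbb H$ and measurable $\varphi_i\colon\mathbb R^n\to\mathbb R$. Let $\mathcal R_n$ be the set of these operators, with $\mathcal R_0=\{0\}$, and put
$$a_n(S)=\inf_{R\in\mathcal R_n}\|S-R\|,\qquad \delta_n(T)=\sup_{g\in G}a_n(\Delta_gT).$$

The right-hand side of (2) is equivariant as a function of $(u,\tau_1,e_1,\dots,\tau_n,e_n)$. It is therefore an equivariant map with $2n$ fixed inputs. For linear $\varphi_i$, this is the construction in Theorem 2 of Ashman et al. (2024). In general, (2) is the form of the truncations $P_nTP_n$ that their Theorem 3 approximates. The *additive construction* approximates $T$ by an equivariant operator plus an element of $\mathcal R_n$.

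Some restriction on how fixed inputs enter is needed for their number to say anything about $T$. If $G$ is finite and $t$ has trivial stabiliser, then $E(u,gt)=(g\cdot T)(u)$ reproduces any $T$ from one input, by storing all of $T$ in $E$.

Since $\mathcal R_n$ is preserved by $G$ and $\mathcal R_n-\mathcal R_n\subseteq\mathcal R_{2n}$, every equivariant $E$ with $T-E\in L^2$ satisfies
$$\delta_{2n}(T)\le 2a_n(T-E).\tag{3}$$
Our aim is to reverse (3).

## 3 Equivariant Decomposition from Low-Rank Defects

The Hermite expansion turns a nonlinear operator into a sequence of tensors, so we work with such sequences. We first prove a union bound (Proposition 1) and show how it handles linear operators. We then state the nonlinear result.

**Setup.** Let $G$ act orthogonally on a Hilbert space $\mathcal H$. For a closed subspace $V$, let $\mathcal F(V)=\bigoplus_{d\ge1}V^{\otimes d}$. The group acts on $F=(F_d)\in\mathcal F(\mathcal H)$ by acting on every tensor factor. Put
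$$\Sigma_n=\bigcup_{\dim V\le n}\mathcal F(V),\qquad b_n(F)=\operatorname{dist}(F,\Sigma_n),$$
and note that $\Sigma_m+\Sigma_n\subseteq\Sigma_{m+n}$.

For a set $A$ of positions, define an orthogonal projection $K_V^A$ as follows. On $\mathcal H^{\otimes d}$, it is the identity minus the operator that applies $P_V$ in every position of $A\cap[d]$. In a product basis adapted to $V$, it is the indicator of the event that some factor in $A$ lies outside $V$. We omit $A$ when it contains all positions, so $\|K_VF\|=\operatorname{dist}(F,\mathcal F(V))$. Three facts follow directly:

- $K_V^A$ increases with $A$ and decreases with $V$.
- $K_V^A$ and $K_{V'}^B$ commute if $A,B$ are disjoint or if $V,V'$ are nested.
- $gK_V^Ag^{-1}=K_{gV}^A$.

Consider first a random set of at most $r$ points. At most $4r$ points belong to it with probability above $1/4$. Given two such random sets, and a non-exceptional point for each, both points are avoided with probability at least $1/2$. The following is the analogue for subspaces.

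**Proposition 1 (Union bound for random subspaces).** *Let $\dim\mathcal H<\infty$. To every random subspace $V$ one can assign a deterministic subspace $\operatorname{core}(V)$, depending only on the law of $V$, with the following properties. If $\dim V\le r$, then $\dim\operatorname{core}(V)\le10r$. For orthogonal $g$, $\operatorname{core}(gV)=g\operatorname{core}(V)$. Finally, if $V,V'$ are jointly distributed with cores $U,U'$, then*
$$\mathbb E\,K_V^A\succeq\tfrac38K_U^A\quad\text{for all }A,\tag{4}$$
$$\mathbb E\,K_V^AK_{V'}^B\succeq\tfrac18K_U^AK_{U'}^B\quad\text{for disjoint }A,B,\tag{5}$$
$$\mathbb E\,K_V^AK_V^B\succeq\tfrac1{16}K_U^AK_U^B\quad\text{for all }A,B.\tag{6}$$

*Proof.* We use the parallel sum of positive semidefinite matrices (Anderson and Duffin, 1969), given by
$$\langle x,(X:Y)x\rangle=\inf_{y+z=x}\big(\langle y,Xy\rangle+\langle z,Yz\rangle\big).$$
It is monotone in both arguments, bounded by each of them, and continuous along decreasing sequences. It equals $X-X(X+Y)^{-1}X$ when $X+Y$ is invertible.

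*Construction.* For $0<\eta<1$, let $Q=I-P_V+\eta P_V$. The map $N\mapsto\frac43\mathbb E[N:3Q]$ is monotone and preserves $\{\eta I\preceq N\preceq I\}$. Its iterates from $I$ therefore decrease to a positive definite fixed point $N_\eta$. The fixed-point equation reads
$$\mathbb E\,N_\eta^{1/2}(N_\eta+3Q)^{-1}N_\eta^{1/2}=\tfrac14I.$$
The matrix inside the expectation exceeds $N_\eta(N_\eta+3I)^{-1}$ by a matrix of rank at most $r$ lying between $0$ and $I$. Taking traces, the eigenvalues $x_i\in(0,1]$ of $N_\eta$ satisfy
$$\sum_i\Big(\frac14-\frac{x_i}{x_i+3}\Big)\le r .$$
Every term is nonnegative, and a term with $x_i<\frac12$ exceeds $\frac3{28}$. Hence at most $10r$ eigenvalues are below $\frac12$.

As $\eta\downarrow0$, the matrices $N_\eta$ decrease to a limit $N$ with the same property. Let $U=\operatorname{core}(V)$ be spanned by the eigenvectors of $N$ with eigenvalue below $\frac12$. This construction commutes with orthogonal maps.

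Let $M=N:3(I-P_V)$. It vanishes on $V$ and satisfies $M\preceq N\preceq I$. Together with the limit of the fixed-point equation, this gives
$$0\preceq M\preceq N,\qquad M\preceq I-P_V,\qquad \mathbb E[N-M]=\tfrac14N .$$

*Tensor powers.* On $\mathcal H^{\otimes a}$, define
$$X=I-(I-N)^{\otimes a},\qquad Y=(I-M)^{\otimes a}-(I-N)^{\otimes a}.$$
Then $0\preceq Y\preceq X$ and $X-Y\preceq K_V$. Since $I-N\preceq P_U+\frac12(I-P_U)$, we also have $X\succeq\frac12K_U$. Telescoping gives
$$Y=\sum_{j=1}^a(I-N)^{\otimes(j-1)}\otimes(N-M)\otimes(I-M)^{\otimes(a-j)}.$$
Bounding the last factor by the identity and taking expectations,
$$\mathbb EY\preceq\frac14\sum_{j=1}^a(I-N)^{\otimes(j-1)}\otimes N\otimes I^{\otimes(a-j)}=\frac14X .$$
This proves (4).

Define $X',Y'$ from $V'$ in the same way, on another tensor power. Then
$$K_V\otimes K_{V'}\succeq(X-Y)\otimes(X'-Y')\succeq X\otimes X'-Y\otimes X'-X\otimes Y'.$$
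As $X$ and $X'$ are deterministic, the expectation of the right-hand side is at least $\frac12X\otimes X'$. This proves (5).

Finally, $K_V^AK_V^B$ is the indicator of the union of the events $K_V^{A\cap B}$ and $K_V^{A\setminus B}K_V^{B\setminus A}$. It thus lies between half their sum and their sum. The same holds for $U$, so (4) and (5) give (6). ∎

We say that we are in the *finite setting* if $G$ is compact and acts continuously, $\dim\mathcal H<\infty$, and all tensors have order at most $m$. There, $h$ denotes a Haar-random group element and $A^c=[m]\setminus A$. For a subspace $X$, write
$$X^\circ=\operatorname{core}(hX).$$
This subspace is $G$-invariant and has dimension at most $10\dim X$.

**Proposition 2 (Decomposition across one split).** *In the finite setting, suppose that $b_r(F-gF)<\varepsilon$ for all $g$. Then there are a subspace $U$ with $\dim U\le10r$, an invariant subspace $W$ with $\dim W\le100r$, and invariant elements $\Phi_A$ such that*
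$$\|K_W^AK_U^{A^c}(F-\Phi_A)\|\le10\varepsilon\qquad\text{for all }A\subseteq[m].\tag{7}$$

*Proof.* Choose subspaces $V_g$ of dimension at most $r$ with $\|K_{V_g}(F-gF)\|<\varepsilon$. By continuity and compactness, $g\mapsto V_g$ can be taken Borel and finitely valued. Let $U=\operatorname{core}(V_h)$ and $W=U^\circ$.

Fix $g$. The random subspace $V'=gV_{g^{-1}h}$ has core $gU$ and satisfies $\|K_{V'}(gF-hF)\|<\varepsilon$. Writing $gF-F=(gF-hF)-(F-hF)$, we get
$$\|K_{V'}^AK_{V_h}^{A^c}(gF-F)\|\le2\varepsilon .$$
Squaring, averaging over $h$ and applying (5) gives
$$\|K_{gU}^AK_U^{A^c}(gF-F)\|^2\le32\varepsilon^2\qquad\text{for all }g.\tag{8}$$

Let $\Phi_A$ be the minimiser of least norm of $\Phi\mapsto\mathbb E\|K_{hU}^A(\Phi-hF)\|^2$. This functional is $G$-invariant, so $\Phi_A$ is invariant. Its normal equation is $\mathbb E\,K_{hU}^A(\Phi_A-hF)=0$.

Put $Z=K_U^{A^c}(\Phi_A-F)$. Since $K_U^{A^c}$ commutes with every $K_{hU}^A$,
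$$\mathbb E\,K_{hU}^AZ=\mathbb E\,K_{hU}^AK_U^{A^c}(hF-F).$$
Taking the inner product with $Z$, and using Cauchy–Schwarz and (8), yields $\mathbb E\|K_{hU}^AZ\|^2\le32\varepsilon^2$. By (4), $\|K_W^AZ\|^2\le\frac83\cdot32\varepsilon^2\le100\varepsilon^2$. ∎

A matrix has only two positions, so one split is enough. We record this case because the nonlinear proof uses it.

**Corollary 1 (Linear operators).** *Let a compact group act continuously and orthogonally on finite-dimensional spaces $\mathcal H_1,\mathcal H_2$, and let $F\in\mathcal H_1\otimes\mathcal H_2$. Suppose that every $F-gF$ is at Frobenius distance less than $\varepsilon$ from a matrix of rank at most $r$. Then, for some invariant $\Phi$, the matrix $F-\Phi$ is within $10\varepsilon$ of a matrix of rank at most $220r$.*

*Proof.* Apply Proposition 2 to $\mathcal H_1\oplus\mathcal H_2$, with $2r$ in place of $r$ and $A=\{1\}$. For any matrix $Z$, the difference $Z-(I-P_W)Z(I-P_U)$ has rank at most $\dim W+\dim U\le220r$. Take $Z=F-\Phi_A$ and project onto the block $\mathcal H_1\otimes\mathcal H_2$. ∎

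For nonlinear operators, the order is unbounded and different splits give different $\Phi_A$. Treating one position at a time would lose a factor that grows with the order. Instead, we choose the split at random and use (6) to glue the $\Phi_A$ together. This leads to our main result.

**Theorem 1 (Decomposition of nonlinear operators).** *There is an absolute constant $C\in\mathbb N$ with the following property. Let $G$ be any group, let the input be Gaussian as in Section 2.1, and let $T$ be approximately equivariant. Then there is an equivariant operator $T_{\rm equiv}$ such that $T-T_{\rm equiv}\in L^2$ and*
$$a_{Cn}(T-T_{\rm equiv})\le C\,\delta_n(T)\qquad\text{for all }n\ge0 .$$
*If $T\in L^2$, then $T_{\rm equiv}$ can also be chosen so that each of its Hermite components has at most four times the norm of the corresponding component of $T$.*

The last statement means that the decomposition preserves smoothness. Every Sobolev norm defined by weighting Hermite degrees grows by a factor of at most four, and the degree of a polynomial operator does not increase.

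In Appendix B, we deduce Theorem 1 from the following statement, which involves no input distribution. We prove it in Appendix A.

**Theorem 2 (Decomposition of tensors).** *There is an absolute constant $C\in\mathbb N$ with the following property. Let any group $G$ act orthogonally on $\mathcal H$, and let $F\in\mathcal F(\mathcal H)$. Then there is an invariant $\Phi\in\mathcal F(\mathcal H)$ such that $\|\Phi_d\|\le4\|F_d\|$ for all $d$ and*
$$b_{Cn}(F-\Phi)\le C\sup_{g\in G}b_n(F-gF)\qquad\text{for all }n\ge0 .$$

### 3.1 The Number of Fixed Inputs

For $\varepsilon>0$, let $k(\varepsilon)$ be the least number of fixed inputs with which the additive construction reaches accuracy $\varepsilon$. That is, $k(\varepsilon)$ is the least $2n$ such that $a_n(T-E)\le\varepsilon$ for some equivariant $E$. Define also
$$r_g(\varepsilon)=\min\{n:a_n(\Delta_gT)\le\varepsilon\},\qquad r(\varepsilon)=\sup_g r_g(\varepsilon).$$

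**Corollary 2 (Defects determine the number of fixed inputs).** *In the setting of Theorem 1,*
$$r(2\varepsilon)\le k(\varepsilon)\le2C\,r(\varepsilon/C).$$
*If $G$ is compact and acts continuously on $\mathbb K$ and $\mathbb H$, then a Haar-random $h$ satisfies*
$$r_h(2\varepsilon)\le k(\varepsilon)\le4C\,r_h\big(\varepsilon/(2C)\big)$$
*with probability at least $1/2$.*

*Proof.* Both lower bounds follow from (3), and the first upper bound follows from Theorem 1.

For the second upper bound, note that $k(\varepsilon)$ is finite because $\bigcup_n\mathcal R_n$ is dense in $L^2$. We may assume that it is positive. Let $n$ be the largest integer with $4Cn<k(\varepsilon)$. The bound fails exactly on the closed set
$$B=\{g:a_n(\Delta_gT)\le\varepsilon/(2C)\}.$$
If $B$ had measure above $1/2$, then $B$ would meet $gB^{-1}$ for every $g$, so $G=BB$. By (1), this would give $\delta_{2n}(T)\le\varepsilon/C$ and hence $k(\varepsilon)\le4Cn$, a contradiction. ∎

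For example, given $\alpha>0$, we have $k(\varepsilon)=O(\varepsilon^{-1/\alpha})$ if and only if $\delta_n(T)=O(n^{-\alpha})$. Likewise, $k(\varepsilon)=O(\log(1/\varepsilon))$ if and only if $\delta_n(T)$ decays exponentially.

**The group average is not enough.** For compact $G$ and $T\in L^2$, the nearest equivariant operator is $\bar T=\mathbb E[h\cdot T]$ (Elesedy and Zaidi, 2021). Its residual is an average of defects. Sampling $m$ of them, as in Maurey's argument (Pisier, 1981), gives
$$a_{mn}(T-\bar T)\le\delta_n(T)+\delta_0(T)/\sqrt m .$$
Compared with Corollary 2, this loses a factor of order $\delta_0(T)^2/\varepsilon^2$ in the number of inputs. The loss is real.

**Proposition 3 (Cost of averaging).** *Let $G$ be the group of cyclic shifts of $\mathbb R^m$, let $u$ be standard Gaussian, and let $T(u)=(u_1,0,\dots,0)$. Then $T$ has rank one and norm one. However, for $\varepsilon=(2m)^{-1/2}$, the bound $a_n(T-\bar T)\le\varepsilon$ forces $n\ge\frac14\varepsilon^{-2}-1$.*

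*Proof.* Here $\bar T(u)=u/m$. If $a_n(T-\bar T)\le\varepsilon$, then $a_{n+1}(\bar T)\le\varepsilon$. An operator with values in a subspace of dimension $n+1$ has mean-square distance at least $(m-n-1)/m^2$ from $\bar T$. Hence $m-n-1\le m/2$. ∎

Under squared loss, training an additive model with its residual switched off pulls the equivariant part towards $\bar T$. Proposition 3 shows that insisting on this choice can make the residual much more expensive. Theorem 1 shows that the conflict disappears if a constant factor is tolerated. Its case $n=0$, together with (3), gives
$$\|T-T_{\rm equiv}\|\le2C\inf_{E\text{ equivariant}}\|T-E\|.$$
Thus one operator is a near-optimal equivariant predictor and also leaves a near-optimal residual at every rank.

## 4 Related Work

**Approximate equivariance.** Finzi et al. (2021) add a non-equivariant pathway to an equivariant one, and Wang et al. (2022) relax weight sharing. Symmetry-breaking inputs are used by Ashman et al. (2024) and, more recently, by Goel et al. (2026) and Michaeli et al. (2026). For nonlinear Hölder operators and uniform error, Ashman et al. obtain a number of fixed inputs that is superexponential in the truncation dimension and does not involve the defects.

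Berndt and Stühmer (2026) show, for compact groups, that $\|T-\bar T\|$ and $\sup_g\|\Delta_gT\|$ agree up to a factor of two. This corresponds to the case $n=0$ of Theorem 1. Operators of the form (2) are standard in operator learning (Bhattacharya et al., 2021), and their scalar versions are known as linear juntas (De et al., 2019).

**Almost invariant operators.** The closest result we know is due to Kazhdan and Polishchuk (2021), who build on Bergman and Lenstra (1989) and Wagner (1998). They consider a linear operator whose defects have rank at most $r$ exactly. Given suitable invariant complements, they show that it differs from an equivariant operator by rank at most $2r+r(r+1)^{r+1}$. Their result holds over any field. Ours requires orthogonal actions, but it allows approximation error, is linear in the rank, and covers nonlinear operators.

Johnson and Parrott (1972) study the qualitative linear problem of commuting modulo compact operators. Musco et al. (2021) approximate matrices and tensors by diagonal plus low-rank ones, with a rank that grows polynomially in the inverse of an additive error.

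**Techniques.** The fixed-point equation in Proposition 1 is of the kind that defines Tyler's (1987) scatter estimator, Forster's (2002) isotropic position and the S-divergence mean (Sra, 2016). We have not seen it used to obtain (5), or lifted to all tensor powers. The reduction to compact groups follows de Leeuw and Glicksberg (1961).

## 5 Conclusion

For Gaussian inputs and mean-square error, the rank of the symmetry-breaking part of an approximately equivariant operator is determined, up to constants, by the ranks of its defects. This identifies a suitable equivariant part and gives the number of fixed inputs that the additive construction needs.

The result has limits. Our constants are large, and we give no efficient procedure for learning $T_{\rm equiv}$ from data. The lower bounds concern the additive construction only, and not fixed inputs fed to an arbitrary network. We do not know whether Theorem 1 holds for general input distributions, or for the uniform error used by Ashman et al. (2024).

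## A Proof of Theorem 2

Write $\beta_n=\sup_gb_n(F-gF)$. In this appendix, $C$ denotes an absolute integer constant whose value may increase from line to line.

### A.1 A Single Rank

**Proposition 4.** *In the finite setting, suppose that $b_r(F-gF)<\varepsilon$ for all $g$. Then $b_{1530r}(F-\Phi)\le670\varepsilon$ for some invariant $\Phi$.*

*Proof.* Take $U$, $W$ and $\Phi_A$ from Proposition 2. Replace $U$ by $U+W$, which preserves (7). Now $W\subseteq U$ and $\dim U\le110r$. Put
$$W'=W+U^\circ,\qquad U'=U+W' .$$
Then $W'$ is invariant and $\dim U'\le1310r$.

Decompose every tensor factor as $W\oplus W^\perp$. Let $\Pi_0$, $\Pi_1$ and $\Pi_2$ project onto the tensors with no factor, exactly one factor, and at least two factors in $W^\perp$, respectively. These projections commute with $G$. The part $\Pi_0F$ already lies in $\mathcal F(W)$. We treat the other two in turn.

*At least two factors outside $W$.* Let $A$ be a uniformly random subset of $[m]$. For every subspace $X\supseteq W$,
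$$\tfrac14\Pi_2K_X\preceq\mathbb E_A\,K_W^AK_X^{A^c}\preceq\Pi_2K_X.\tag{9}$$
Indeed, all three operators are diagonal in a product basis adapted to $W\subseteq X\subseteq\mathcal H$. A basis tensor lies in the range of $\Pi_2K_X$ exactly when it has distinct positions $i,j$ whose factors lie outside $W$ and outside $X$, respectively. In that case, the event $i\in A$, $j\notin A$ has probability $\frac14$. Otherwise, every $K_W^AK_X^{A^c}$ annihilates the tensor.

We next compare two splits $A,B\subseteq[m]$. The element
$$Z=K_W^AK_W^B(\Phi_A-\Phi_B)$$
is invariant. As $W\subseteq U$, the projections $K_W^A,K_W^B,K_U^{A^c},K_U^{B^c}$ commute. Hence (7) gives $\|K_U^{A^c}K_U^{B^c}Z\|\le20\varepsilon$. By invariance of $Z$, the same bound holds with any $gU$ in place of $U$. Now (6) and $U^\circ\subseteq W'$ give
$$\|K_{W'}^{A^c}K_{W'}^{B^c}Z\|\le80\varepsilon .$$
The projections $L_A=K_W^AK_{W'}^{A^c}$ commute with each other and with $G$, and we have shown that
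$$\|L_AL_B(\Phi_A-\Phi_B)\|\le80\varepsilon.\tag{10}$$

Let $L=\mathbb E_BL_B$. By (9), its pseudo-inverse $L^+$ has norm at most 4. Also $L^+LL_A=L_A$ for every $A$. Define
$$\Phi^{(2)}=L^+\,\mathbb E_B[L_B\Phi_B].$$
This element is invariant and lies in the range of $\Pi_2$. For every $A$,
$$L_A(\Phi_A-\Phi^{(2)})=L^+\,\mathbb E_B\big[L_AL_B(\Phi_A-\Phi_B)\big],$$
which has norm at most $320\varepsilon$ by (10).

The projection $K_W^AK_{U'}^{A^c}$ is dominated by both $L_A$ and $K_W^AK_U^{A^c}$. Combining the last bound with (7),
$$\|K_W^AK_{U'}^{A^c}(F-\Phi^{(2)})\|\le330\varepsilon .$$
Squaring, averaging over $A$ and applying (9) with $X=U'$, we obtain
$$\|K_{U'}(\Pi_2F-\Phi^{(2)})\|\le660\varepsilon.\tag{11}$$

*Exactly one factor outside $W$.* Moving that factor to the front identifies the range of $\Pi_1$, isometrically and equivariantly, with
$$W^\perp\otimes\mathcal M,\qquad\mathcal M=\bigoplus_{d=1}^m\bigoplus_{j=1}^dW^{\otimes(d-1)} .$$
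If $\dim V\le r$, then $\Pi_1$ maps $\mathcal F(V)$ into $(P_{W^\perp}V)\otimes\mathcal M$, which consists of matrices of rank at most $r$. So Corollary 1 applies to $\Pi_1F$.

It gives an invariant $\Phi^{(1)}$ and a subspace $U_1\subseteq W^\perp$ of dimension at most $220r$ such that $\Pi_1F-\Phi^{(1)}$ is within $10\varepsilon$ of $U_1\otimes\mathcal M$. The latter space is contained in $\mathcal F(W+U_1)$.

Together with (11), this shows that $F-\Phi^{(1)}-\Phi^{(2)}$ is within $670\varepsilon$ of $\mathcal F(U'+U_1)$. ∎

### A.2 All Ranks at Once

**Proposition 5.** *In the finite setting, for every $\eta>0$ there is an invariant $\Phi$ such that $b_{Cn}(F-\Phi)\le C(\beta_n+\eta)$ for all $n$ and $\|\Phi_d\|\le4\|F_d\|$ for all $d$.*

*Proof.* If $Z$ is invariant, then $\|K_{gX}Z\|$ does not depend on $g$. So (4) gives, for every subspace $X$,
$$\|K_{X^\circ}Z\|\le2\|K_XZ\|.\tag{12}$$

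*Choice of ranks.* Let $\varepsilon_n=\beta_n+\eta$ and $n_0=0$. Let $n_{j+1}$ be the least $n\ge2n_j$ with $\varepsilon_n\le\frac12\varepsilon_{n_j}$. Since $\varepsilon_n\ge\eta$, this sequence ends at some $n_J$.

For every $n$, some index $j$ satisfies $n_j\le2n$ and $\varepsilon_{n_j}\le2\varepsilon_n$. To see this, take the largest $j$ with $n_j\le n$. If $\varepsilon_{n_j}>2\varepsilon_n$, then $n_{j+1}$ exists and $n<n_{j+1}\le\max(n,2n_j)\le2n$, so $j+1$ works. It therefore suffices to treat the ranks $n_j$.

*Telescoping.* Proposition 4 gives invariant elements $\Psi^j$ with $b_{Cn_j}(F-\Psi^j)\le C\varepsilon_{n_j}$. The differences $Z^j=\Psi^{j+1}-\Psi^j$ are invariant and satisfy $b_{Cn_{j+1}}(Z^j)\le C\varepsilon_{n_j}$. By (12), there are invariant subspaces $W_j$ with
$$\dim W_j\le Cn_{j+1},\qquad\|K_{W_j}Z^j\|\le C\varepsilon_{n_j}.$$
Let $\Psi=\Psi^0+\sum_{i<J}K_{W_i}Z^i$, which is invariant. For each $j$,
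$$F-\Psi=(F-\Psi^j)+\sum_{i<j}(I-K_{W_i})Z^i-\sum_{j\le i<J}K_{W_i}Z^i .$$
The first sum lies in $\Sigma_{Cn_j}$, because the $n_i$ at least double. The second has norm at most $C\varepsilon_{n_j}$, because the $\varepsilon_{n_i}$ at least halve. Hence there are subspaces $X_j$ with
$$\dim X_j\le Cn_j,\qquad\|K_{X_j}(F-\Psi)\|\le C\varepsilon_{n_j}.$$

*Controlling each order.* Let $Y_j=\sum_{i\le j}X_i^\circ$. This subspace is invariant and has dimension at most $Cn_j$. For each $d$, let $j(d)$ be the least $j$ such that
$$\|K_{X_j}(F_d-\Psi_d)\|\le\|F_d\|.$$
Put $\Phi_d=K_{Y_{j(d)}}\Psi_d$. If there is no such $j$, put $j(d)=\infty$ and $\Phi_d=0$. Then $\Phi$ is invariant, and (12) gives $\|\Phi_d\|\le4\|F_d\|$.

If $j\ge j(d)$, then $\Psi_d-\Phi_d\in\mathcal F(Y_j)$. If $j<j(d)$, then
$$\|F_d-\Phi_d\|\le5\|F_d\|\le5\|K_{X_j}(F_d-\Psi_d)\|.$$
In both cases,
$$\|K_{X_j+Y_j}(F_d-\Phi_d)\|\le5\|K_{X_j}(F_d-\Psi_d)\| .$$
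Summing squares over $d$ completes the proof. ∎

### A.3 Infinite Dimensions and Arbitrary Groups

*Weak limits.* Contracting $F_d$ with fixed vectors in all positions but one produces a vector in $\mathcal H$. We have $F\in\mathcal F(V)$ exactly when all such contractions lie in $V$. So $F\in\Sigma_n$ exactly when any $n+1$ contractions are linearly dependent.

This condition is the vanishing of determinants whose entries are weakly continuous in $F$, so $\Sigma_n$ is weakly closed. Since closed balls are weakly compact, the sum of $\Sigma_n$ and a closed ball is weakly closed as well. Hence $b_n$ is weakly lower semicontinuous.

*Compact groups.* Let $G$ be compact and act continuously. By the Peter–Weyl theorem, there are increasing finite-dimensional invariant subspaces $\mathcal H_m$ with dense union. The projection onto $\bigoplus_{d\le m}\mathcal H_m^{\otimes d}$ commutes with $G$ and preserves $\Sigma_n$, so it does not increase $\beta_n$.

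Apply Proposition 5 to the projection of $F$, with $\eta=1/m$. The resulting invariant elements have norm at most $4\|F\|$. By lower semicontinuity, any weak subsequential limit satisfies Theorem 2.

*Arbitrary groups.* Let $\mathcal S$ be the closure of the image of $G$ in the weak operator topology on $\mathcal H$. It is a compact semigroup of contractions with separately continuous multiplication. Every such semigroup contains an idempotent $e$ for which $e\mathcal Se$ is a group with identity $e$ (Berglund et al., 1989, Chapter 1).

An idempotent contraction is an orthogonal projection. The elements of $e\mathcal Se$ act on $e\mathcal H$ as contractions with contractive inverses, so they act orthogonally. The weak and strong operator topologies agree on orthogonal operators. Thus $e\mathcal Se$ is a compact group acting continuously on $e\mathcal H$.

For $g\in G$ and $x\in e\mathcal H$, we have $\|egx\|=\|x\|=\|gx\|$, so $gx\in e\mathcal H$. Therefore $G$ preserves $e\mathcal H$ and acts on it through $e\mathcal Se$.

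For $s\in\mathcal S$, write $sF=(s^{\otimes d}F_d)_d$. The map $s\mapsto sF$ is weakly continuous, as one checks on elementary tensors and extends by density. Lower semicontinuity then gives
$$b_n(F-sF)\le\beta_n\qquad\text{for all }s\in\mathcal S .$$
In particular, $b_n(F-eF)\le\beta_n$. For $s\in e\mathcal Se$, we have $eF-s(eF)=e(F-sF)$, and $e$ is a contraction that preserves $\Sigma_n$. So the defects of $eF$ also obey the bounds $\beta_n$.

Apply the compact case to $eF\in\mathcal F(e\mathcal H)$. It gives a $G$-invariant $\Phi$ with $\|\Phi_d\|\le4\|F_d\|$ and
$$b_{(C+1)n}(F-\Phi)\le b_n(F-eF)+b_{Cn}(eF-\Phi)\le(C+1)\beta_n .$$
This proves Theorem 2. ∎

## B Proof of Theorem 1

*Reduction to $L^2$.* By (1), the affine isometries $S\mapsto g\cdot S+\Delta_gT$ of $L^2$ permute the bounded set of all defects. They therefore fix its unique circumcentre $F$, which means that $\Delta_gT=F-g\cdot F$ for all $g$. So $T-F$ is equivariant, and it suffices to prove the theorem for $F$. If $T\in L^2$, we take $F=T$ instead.

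*Reduction to tensors.* We use the Wiener–Hermite decomposition (Janson, 1997, Chapters 2 and 4). It is a unitary identification
$$L^2\cong\bigoplus_{d\ge0}\mathbb H\otimes\operatorname{Sym}^d\mathbb K,$$
whose summands are the Hermite components, and under which $g$ acts as $g\otimes g^{\otimes d}$.

Given finite-dimensional $U_{\rm in}\subseteq\mathbb K$ and $U_{\rm out}\subseteq\mathbb H$, consider the operators that take values in $U_{\rm out}$ and depend only on the measurements from $U_{\rm in}$. Under the identification, these are exactly the elements of $\bigoplus_dU_{\rm out}\otimes\operatorname{Sym}^dU_{\rm in}$.

With $\mathcal H=\mathbb H\oplus\mathbb K$, the space $L^2$ thus becomes an invariant subspace of $\mathcal F(\mathcal H)$, and $\mathcal R_n\subseteq\Sigma_{2n}$. Let $\Pi$ be the orthogonal projection onto $L^2$. It projects the first factor onto $\mathbb H$, projects the remaining factors onto $\mathbb K$, and symmetrises those remaining factors. Hence $\Pi$ commutes with $G$, preserves orders, and maps $\Sigma_n$ into $\mathcal R_n$.

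Let $\Phi$ and $C$ be given by Theorem 2. Then $\Pi\Phi$ is an equivariant operator, and for all $n$,
$$a_{2Cn}(F-\Pi\Phi)\le b_{2Cn}(F-\Phi)\le C\sup_gb_{2n}(F-gF)\le C\,\delta_n(T).$$
Each Hermite component of $\Pi\Phi$ has at most four times the norm of the corresponding component of $F$. So $T_{\rm equiv}=T-F+\Pi\Phi$ satisfies Theorem 1 with the constant $2C$. ∎
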